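\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\GG}{\mathsf{G}}
\newcommand{\zero}{\mathsf{0}}
\newcommand{\one}{\mathsf{1}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\step}[1]{\stackrel{#1}{\rightarrow}}
\newcommand{\rw}{\mathrel{\triangleright}}

\begin{document}

\title{A Short Completeness Proof for\\
Extensional Higher-Order Logic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the completeness theorem of Charalambidis,
Handjopoulos, Rondogiannis and Wadge for their positive higher-order
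language $\HH$: every answer that holds in all models of a program is
an instance of an answer computed by SLD-resolution. We keep the
original language, with its countable alphabet, and the original
semantics and proof procedure. Answers may contain free variables and
may bind predicate variables of any type. The proof reads a model off
the proof procedure by means of a logical relation. It needs neither
continuity nor fixed-point iteration, and the only outside result it
uses is first-order unification.
\end{abstract}

\section{Introduction}\label{intro}

A proof procedure for logic programs is expected to do more than
confirm that a query has a solution: it should account for all the
solutions. For first-order programs this is guaranteed by Clark's
theorem~\cite{Cla79}. In a higher-order language the demand is
stronger, because the unknowns of a query may be relations. Given the
clause
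\[
\mbox{\tt both(Q,X):-Q(X),Q(f(X)).}
\]
the query {\tt ?-both(R,Y)} asks for a set {\tt R}, although the
program names no set that could serve as an answer.

Building on work of Wadge~\cite{Wad91}, Charalambidis, Handjopoulos,
Rondogiannis and Wadge~\cite{CHRW11,CHRW13} introduced a language
$\HH$ in which such queries make sense. They gave it an extensional
semantics and an SLD-resolution procedure, and their main theorem is
the analogue of Clark's theorem~\cite[Theorem 7.38]{CHRW11}.\footnote{All
numbering, and all our comments on the original proof, refer to the
arXiv version of June 2011.}

The original proof follows the classical route. It shows that the
semantic domains are algebraic lattices, describes their compact
elements and defines each of them by an expression. It then proves
continuity and obtains the minimum Herbrand model by iteration.
Refutations are constructed by induction on the stages of the
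iteration, with a nested induction for the first stage and a simulation
of clause unfolding for the later ones. A lifting lemma, proved by a
long induction on refutations, finally recovers the answers.

\medskip
\noindent{\bf Contributions:} We prove the same theorem
(Theorem~\ref{completeness}) by one case analysis on the resolution
rules, one application of the definition of compactness, and one
structural induction on expressions. The whole argument is in
Section~\ref{completeness-section}, and it uses no lemma
of~\cite{CHRW11}. Two further forms of completeness follow at once:
for unsatisfiable goals, and for closed instances of goals that are true
in the minimum Herbrand model. Our method is the computability method
of Tait~\cite{Tai67} and Plotkin~\cite{Plo77}. What we add is a choice
of computability predicate that already contains the conclusion of the
theorem, and a simple treatment of quantified predicate variables.

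Section~\ref{overview} explains the ideas.
Sections~\ref{language} and~\ref{procedure} recall the definitions, and
Section~\ref{completeness-section} gives the proof.
Sections~\ref{related} and~\ref{future} discuss earlier work and a
remaining question. Soundness plays no part in the argument, but we
prove it in Appendix~\ref{appendix} so that both directions are
available.

\section{The Proposed Proof: an Intuitive Overview}\label{overview}

The first idea is to fix the intended value of every variable before
the derivation starts, including the variables that the derivation has
yet to introduce.

\begin{example}
Write $\{t,u\}$ for $(\lambda X.X\approx t)\vee(\lambda X.X\approx u)$.
The query of Section~\ref{intro} has the correct answer
$R=\{Y,f\,Y\}$. Resolution first reduces the query to
$(R\,Y)\wedge(R\,(f\,Y))$. It then binds $R$ to the template
$\{U_1,U_2\}$, and unification binds $U_1$ to $Y$ and $U_2$ to $f\,Y$.
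Suppose that $\gamma$ was chosen beforehand with
\[
R\gamma=\{Y,f\,Y\},\qquad Y\gamma=U_1\gamma=Y,\qquad U_2\gamma=f\,Y.
\]
Each of the three bindings $\sigma$ satisfies $\sigma\gamma=\gamma$.
So does their composition, and therefore the correct answer is an
instance of the computed one.
\end{example}

If $\gamma$ takes each admissible value infinitely often, then suitable
fresh variables such as $U_1,U_2$ are always available. We will call a
formula $A$ \emph{solvable} when, for every such $\gamma$, every $C$
with $C\gamma=A$ has a refutation of this kind. The theorem then amounts
to saying that formulas true in all models are solvable.

The second idea is to build a model in which only solvable formulas are
true. Its individuals are the terms, variables included. A first-order
predicate $p$ holds of $t$ when $p\,t$ is solvable. A second-order
predicate $q$ holds of a finite set $b$ when $q\,F$ is solvable for
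every expression $F$ such that $F\,t$ is solvable for all $t\in b$.
Higher types are treated in the same way. Every program clause is true
in this interpretation, because it is also a resolution step.

\section{The Language $\HH$: Syntax and Semantics}\label{language}

The definitions in this section and the next are those
of~\cite{CHRW11}, in condensed notation.

\subsection{Syntax}

The \emph{argument types} $\rho$ and the \emph{predicate types} $\pi$
are given by $\rho::=\iota\mid\pi$ and $\pi::=o\mid\rho\to\pi$. The
alphabet is countable. It contains individual constants, function
symbols, typed predicate constants, and infinitely many variables of
each argument type.

\begin{definition}
The \emph{expressions} of type $\iota$ are the first-order
\emph{terms}. The (positive) expressions of predicate type are:
\begin{itemize}
\item predicate variables, predicate constants, and $\zero,\one:o$;
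\item $E\,F:\pi$, for $E:\rho\to\pi$ and $F:\rho$;
\item $\lambda V.E:\rho\to\pi$, for a variable $V:\rho$ and $E:\pi$;
\item $E_1\vee E_2:\pi$ and $E_1\wedge E_2:\pi$, for $E_1,E_2:\pi$;
\item $t\approx u:o$, for terms $t,u$;
\item $\exists V\,E:o$, for a variable $V$ of any argument type and $E:o$.
\end{itemize}
A \emph{formula} is an expression of type $o$. A \emph{program} is a
set of clauses $p\leftarrow E$, where $p$ is a predicate constant and
$E$ is a closed expression of the same type. A \emph{goal} has the
form $\leftarrow A$, where $A$ is a formula.
\end{definition}

We identify expressions that differ in the names of bound variables,
and write $FV(E)$ for the set of free variables of $E$. A bar denotes a
possibly empty sequence. Every formula is uniquely of the form
$H\,\bar F$ where $H$, its \emph{head}, is not an application.

An \emph{assignment} $\eta$ maps every variable to an expression of the
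same type. A \emph{substitution} is an assignment that moves only
finitely many variables, and $\epsilon$ is the identity. We write
$E\eta$ for simultaneous capture-avoiding replacement, and compose so
that $E(\eta\eta')=(E\eta)\eta'$. The assignment $\eta[F/V]$ sends $V$
to $F$ and agrees with $\eta$ elsewhere. The usual rule for binders
reads:
\begin{equation}\label{binder}
\begin{gathered}
\text{if }(\lambda V.E)\eta=\lambda U.E'\text{ or }
(\exists V\,E)\eta=\exists U\,E',\\
\text{then }E'\{U/F\}=E(\eta[F/V]).
\end{gathered}
\end{equation}

\subsection{Semantics}

An element $b$ of a complete lattice is \emph{compact} if
$b\sqsubseteq\bigsqcup S$ always implies $b\sqsubseteq\bigsqcup S'$ for
some finite $S'\subseteq S$. In particular, $\bot$ is compact.

\begin{definition}
For a non-empty set $D$, the posets $\sem\rho$ and their sets
$\FF(\rho)$ of \emph{basic elements} are defined as follows. First,
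$\sem\iota=\FF(\iota)=D$, ordered by equality. Next, $\sem o=\{0,1\}$
with $0\sqsubseteq1$, and $\sem{\rho\to\pi}$ is the set of monotonic
functions from $\FF(\rho)$ to $\sem\pi$, ordered pointwise. Finally,
$\FF(\pi)$ is the set of compact elements of $\sem\pi$.
\end{definition}

Thus $\sem{\rho_1\to\cdots\to\rho_n\to o}$ is the complete lattice of
monotonic functions from $\FF(\rho_1)\times\cdots\times\FF(\rho_n)$ to
$\{0,1\}$, and its joins and meets are pointwise.

\begin{definition}
An \emph{interpretation} $I$ consists of a first-order structure, with
domain $D$, for the individual constants and function symbols, and an
element $I(p)\in\sem\pi$ for each predicate constant $p:\pi$. A
\emph{state} $s$ maps each variable $V:\rho$ into $\FF(\rho)$. Terms,
equations, $\zero$ and $\one$ are evaluated as in first-order logic.
The remaining cases of $\sem E_s(I)$, with $I$ omitted, are:
\begin{align*}
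\sem V_s&=s(V), & \sem p_s&=I(p),\\
\sem{E_1\vee E_2}_s&=\sem{E_1}_s\sqcup\sem{E_2}_s, &
\sem{E_1\wedge E_2}_s&=\sem{E_1}_s\sqcap\sem{E_2}_s,\\
\sem{\lambda V.E}_s\,b&=\sem E_{s[b/V]}, &
\sem{\exists V\,E}_s&=\textstyle\bigsqcup_b\sem E_{s[b/V]},\\
\sem{E\,F}_s&=\textstyle\bigsqcup_{b\sqsubseteq\sem F_s}\sem E_s\,b.
\end{align*}
Here $b$ ranges over the basic elements of the appropriate type. We
call $I$ a \emph{model} of a program $\PP$ if
$\sem E(I)\sqsubseteq I(p)$ for every clause $p\leftarrow E$ of $\PP$.
It is a model of $\leftarrow A$ if $\sem A_s(I)=0$ for all $s$.
\end{definition}

Each operation above is monotonic. By induction, $\sem E_s(I)$ is
therefore monotonic in $s$ and in the values $I(p)$, and abstractions
do denote monotonic functions.

\section{Proof Procedure}\label{procedure}

\subsection{Basic Expressions and Unifiers}

\begin{definition}\label{basic}
Terms, variables, $\zero$ and $\one$ are \emph{basic expressions}. For
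$n\geq1$, so is every non-empty finite disjunction of expressions of
the forms
\[
\lambda V_1.\cdots\lambda V_n.\zero
\qquad\text{and}\qquad
\lambda V_1.\cdots\lambda V_n.(A_1\wedge\cdots\wedge A_n),
\]
where $A_i$ is
\begin{itemize}
\item an equation $V_i\approx B$, if $V_i:\iota$;
\item $\one$ or $V_i$, if $V_i:o$;
\item $\one$ or a conjunction of formulas $V_i\,B_1\cdots B_r$,
      otherwise.
\end{itemize}
The expressions $B,B_1,\ldots,B_r$, called \emph{components}, must be
basic and must not contain any $V_j$ free. A \emph{template} is
$\zero$, $\one$, or a disjunction as above whose components are
pairwise distinct variables. An assignment is \emph{basic} if all its
values are basic.
\end{definition}

By induction on this definition, basic substitutions preserve basic
expressions. They are therefore closed under composition.

Unifiers are first-order, that is, they move only individual variables.
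We use the unification theorem in the following
form~\cite{Rob65,Apt90}: \emph{two unifiable terms have a most general
unifier (mgu) $\sigma$ such that $\sigma\sigma=\sigma$.} Consequently,
for every assignment $\eta$:
\begin{equation}\label{mgu}
\text{if }t\eta=u\eta,\text{ then $t$ and $u$ have an mgu $\sigma$
with }\sigma\eta=\eta.
\end{equation}
Indeed, let $X:\iota$. The restriction of $\eta$ to the variables of
$t$, $u$, $X$ and $X\sigma$ is a unifier, so it equals $\sigma\tau$ for
some $\tau$. Hence $X\sigma\eta=X\sigma\sigma\tau=X\sigma\tau=X\eta$.

\subsection{SLD-Resolution}

Fix a program $\PP$. We group together the rules that only rewrite the
head of a formula:
\begin{align*}
p\,\bar F&\rw E\,\bar F &&\text{if $p\leftarrow E$ is in $\PP$},\\
(\lambda V.E)\,F\,\bar F&\rw E\{V/F\}\,\bar F,\\
(E_1\vee E_2)\,\bar F&\rw E_i\,\bar F &&\text{for $i=1,2$},\\
(E_1\wedge E_2)\,\bar F&\rw(E_1\,\bar F)\wedge(E_2\,\bar F)
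  &&\text{if $\bar F$ is not empty}.
\end{align*}
Each of these rules commutes with assignments, by~\eqref{binder} and
because clause bodies are closed.

\begin{definition}\label{steps}
The \emph{resolution steps} are the following.
\begin{enumerate}
\item[(R)] $A\step\epsilon A'$, if $A\rw A'$.
\item[(T)] $A\step\sigma A\sigma$, if the head of $A$ is a variable $Q$
      and $\sigma=\{Q/T\}$ for a template $T$.
\item[(U)] $(t\approx u)\step\sigma\one$, if $\sigma$ is an mgu of $t$
      and $u$.
\item[(E)] $\exists V\,A\step\epsilon A$.
\item[(C)] $\one\wedge A\step\epsilon A$; and
      $A_1\wedge A_2\step\sigma A_1'\wedge A_2\sigma$, if
      $A_1\step\sigma A_1'$. The mirror images of these two rules are
      also allowed.
\end{enumerate}
Rule (T) \emph{introduces} the free variables of $T$, and rule (E)
introduces $V$. A \emph{derivation} is a sequence
$A_0\step{\sigma_1}\cdots\step{\sigma_k}A_k$, with $k\geq0$, in which no
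introduced variable occurs free in an earlier formula or
substitution.\footnote{For rule (E), \cite{CHRW11} leaves freshness to
the convention on bound variables. Requiring it explicitly can only
make completeness harder, and our proof of soundness does not use it.}
If $A_k=\one$, the derivation is a \emph{refutation of $A_0$ using}
$\sigma=\sigma_1\cdots\sigma_k$, also called an SLD-refutation of
$\PP\cup\{\leftarrow A_0\}$. Its \emph{computed answer} is the
restriction of $\sigma$ to $FV(A_0)$.
\end{definition}

\begin{definition}
A \emph{correct answer} for $\PP\cup\{\leftarrow A\}$ is a basic
substitution $\theta$ that moves only free variables of $A$ and
satisfies $\sem{A\theta}_s(I)=1$ for all models $I$ of $\PP$ and all
states $s$.
\end{definition}

\begin{theorem}[Soundness]\label{soundness}
For every program $\PP$ and goal $\GG$, the computed answers for
$\PP\cup\{\GG\}$ are correct.
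\end{theorem}

This is Theorem 7.26 of~\cite{CHRW11}. It is not used below; a proof
appears in Appendix~\ref{appendix}.

\section{Completeness of SLD-Resolution}\label{completeness-section}

\subsection{Solvable Formulas}

\begin{definition}
A \emph{guide} is a basic assignment $\gamma$ under which every basic
expression is the value of infinitely many variables.

A formula $A$ is \emph{solvable} if the following holds for every guide
$\gamma$, every formula $C$ with $C\gamma=A$, and every finite set $W$
of variables: $C$ has a refutation that introduces no variable of $W$
and uses a substitution $\sigma$ with $\sigma\gamma=\gamma$.
\end{definition}

Solvability yields the answers that we want:

\begin{lemma}\label{answers}
Let $\theta$ be a basic substitution such that $A\theta$ is solvable.
Then $A$ has a refutation whose computed answer $\delta$ satisfies
$A\delta\gamma_0=A\theta$ for some basic substitution $\gamma_0$.
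\end{lemma}

\begin{proof}
Each type has countably many basic expressions and infinitely many
variables outside $FV(A)$. Hence some guide $\gamma$ agrees with
$\theta$ on $FV(A)$. Since $A\gamma=A\theta$ is solvable, $A$ has a
refutation using some $\sigma$ with $\sigma\gamma=\gamma$. Its computed
answer satisfies $A\delta\gamma=A\sigma\gamma=A\gamma=A\theta$. Let
$\gamma_0$ be the restriction of $\gamma$ to $FV(A\delta)$.
\end{proof}

The next lemma is the only place where derivations are constructed.

\begin{lemma}\label{closure}
\mbox{}
\begin{enumerate}
\item The formulas $\one$ and $t\approx t$ are solvable.
\item If $A_1$ and $A_2$ are solvable, then so is $A_1\wedge A_2$.
\item If $A\rw A'$ and $A'$ is solvable, then so is $A$.
\item If $B$ is basic and $E\{V/B\}$ is solvable, then so is
      $\exists V\,E$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A$ be the formula claimed to be solvable, and fix $\gamma$, $W$
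and $C$ with $C\gamma=A$. We build the refutation piece by piece. At
each point, call a variable \emph{used} if it lies in $W\cup FV(C)$ or
has appeared in the pieces already built. We introduce only unused
variables, and we invoke each solvability hypothesis with the finite
set of used variables in place of $W$. All freshness conditions are
then met. The equation $\sigma\gamma=\gamma$ is preserved by
composition, so it is enough to check it for each piece.

Suppose first that the head of $C$ is a variable $Q$. The head of $A$
is not a variable, so the basic expression $Q\gamma$ is not a variable
either. Replace the occurrences of its components, if any, by distinct
unused variables, choosing for a component $B$ a variable $U$ with
$U\gamma=B$. This is possible because $\gamma$ is a guide. The result
is a template $T$, and $T\gamma=Q\gamma$ because the components do not
contain the abstracted variables free. Thus $\sigma=\{Q/T\}$ satisfies
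$\sigma\gamma=\gamma$. Rule (T) leads to $C\sigma$, whose head is $T$,
and still $C\sigma\gamma=A$.

We may therefore assume that the head of $C$ is not a variable. Then
$C$ and $A$ have the same number of arguments, and their heads are the
same constant or have the same outermost constructor.

\smallskip\noindent\emph{Case 1:} Either $C=\one$, and no step is
needed, or $C=(u\approx u')$ with $u\gamma=u'\gamma$. In the latter
case apply (U) with the mgu given by~\eqref{mgu}.

\smallskip\noindent\emph{Case 2:} Here $C=C_1\wedge C_2$ with
$C_i\gamma=A_i$. Since $A_1$ is solvable, $C_1$ has a refutation using
some $\sigma$ with $\sigma\gamma=\gamma$. By (C), its steps take $C$ to
$\one\wedge C_2\sigma$, and one more step gives $C_2\sigma$. Now
$C_2\sigma\gamma=A_2$, so the solvability of $A_2$ completes the
refutation.

\smallskip\noindent\emph{Case 3:} The rule that rewrites $A$ to $A'$
also applies to $C$, and gives $C\rw C'$ with $C'\gamma=A'$. Apply (R)
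and then the solvability of $A'$.

\smallskip\noindent\emph{Case 4:} Rename the bound variable so that
$C=\exists U\,C'$, where $U$ is unused and $U\gamma=B$.
By~\eqref{binder}, $C'\gamma=C'(\gamma[B/U])=E\{V/B\}$. Apply (E) and
then the solvability of $E\{V/B\}$.
\end{proof}

\subsection{A Model Built from Solvable Formulas}\label{model-section}

In this subsection $D$ is either the set of all terms or, if there are
any, the set of closed terms. The main theorem needs only the first
choice.

\begin{definition}\label{value}
We define the \emph{value} $|E|$ of an expression by recursion on its
type. For a term, $|t|=t$, and $b\sqsubseteq|t|$ means $b=t$. For
$E:\rho_1\to\cdots\to\rho_n\to o$ and $b_i\in\FF(\rho_i)$, we put
$|E|\,b_1\cdots b_n=1$ if
\[
E\,F_1\cdots F_n\text{ is solvable for all expressions $F_i:\rho_i$
with }b_i\sqsubseteq|F_i|,
\]
and $|E|\,b_1\cdots b_n=0$ otherwise. The interpretation $M$ has domain
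$D$, interprets individual constants and function symbols by
themselves, and has $M(p)=|p|$.
\end{definition}

Increasing the $b_i$ leaves fewer $F_i$ to consider. Hence $|E|$ is
monotonic, and $M$ is indeed an interpretation. For a formula, $|A|=1$
says exactly that $A$ is solvable. The definition and
Lemma~\ref{closure}(3) give, respectively:
\begin{align}
|E|\,b&\sqsubseteq|E\,F|
 &&\text{if $b$ is a basic element and }b\sqsubseteq|F|,\label{app}\\
|E'|&\sqsubseteq|E|
 &&\text{if }E\,\bar F\rw E'\,\bar F\text{ for all formulas }E\,\bar F.
 \label{expand}
\end{align}

Existential witnesses are basic elements in the semantics, but basic
expressions in Lemma~\ref{closure}(4). To pass from the former to the
latter, an upper bound is all that we need.

\begin{lemma}\label{cover}
For every $b\in\FF(\rho)$ there is a basic expression $B:\rho$ with
$b\sqsubseteq|B|$.
\end{lemma}

\begin{proof}
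Take $B=b$ if $\rho=\iota$, and $B=\one$ if $\rho=o$. Otherwise let
$\rho=\rho_1\to\cdots\to\rho_n\to o$. For each tuple $\bar c$ with
$c_i\in\FF(\rho_i)$, form the basic expression
\[
B_{\bar c}=\lambda V_1.\cdots\lambda V_n.(A_1\wedge\cdots\wedge A_n),
\qquad
A_i=\begin{cases}V_i\approx c_i&\text{if }\rho_i=\iota,\\
\one&\text{otherwise},\end{cases}
\]
where the $V_i$ are fresh. Suppose that $c_i\sqsubseteq|F_i|$ for all
$i$. Then $F_i=c_i$ whenever $\rho_i=\iota$, so $B_{\bar c}\,\bar F$
rewrites in $n$ steps to a conjunction of formulas $c_i\approx c_i$ and
$\one$. It is solvable by Lemma~\ref{closure}(1--3). This shows that
$|B_{\bar c}|\,\bar c=1$.

Consequently $\bigsqcup_{\bar c}|B_{\bar c}|$ is the top element of
$\sem\rho$. Since $b$ is compact, there are finitely many of these
expressions, say $B_1,\ldots,B_k$ with $k\geq1$, such that
$b\sqsubseteq|B_1|\sqcup\cdots\sqcup|B_k|$. By~\eqref{expand}, we can
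take $B=B_1\vee\cdots\vee B_k$.
\end{proof}

\begin{lemma}\label{fundamental}
Let $E$ be an expression, $s$ a state and $\eta$ an assignment such
that $s(V)\sqsubseteq|V\eta|$ for all $V\in FV(E)$. Then
$\sem E_s(M)\sqsubseteq|E\eta|$.
\end{lemma}

\begin{proof}
We use structural induction on $E$, for all $s$ and $\eta$, and omit
$M$ from the notation.

\smallskip\noindent\emph{Induction Basis:} For a term $t$, the
hypothesis gives $\sem t_s=t\eta$. For a predicate variable the claim
is the hypothesis, for a predicate constant it is the definition of
$M$, and for $\zero$ it is trivial. For $\one$ and $t\approx u$ it
follows from Lemma~\ref{closure}(1), since $\sem{t\approx u}_s=1$ means
$t\eta=u\eta$.

\smallskip\noindent\emph{Induction Step:} There are five cases.

\smallskip\noindent\emph{Case 1:} $E=E_1\,E_2$. Let
$b\sqsubseteq\sem{E_2}_s$ be a basic element. By the induction
hypothesis $b\sqsubseteq|E_2\eta|$. By the induction hypothesis again
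and~\eqref{app},
$\sem{E_1}_s\,b\sqsubseteq|E_1\eta|\,b\sqsubseteq|E\eta|$. Take the
join over $b$.

\smallskip\noindent\emph{Case 2:} $E=\lambda V.E_1$. Suppose that
$\sem E_s\,b\,\bar b=1$, that is, $\sem{E_1}_{s[b/V]}\,\bar b=1$. Let
$b\sqsubseteq|F|$ and $b_i\sqsubseteq|F_i|$. The induction hypothesis
for $s[b/V]$ and $\eta[F/V]$ shows that $E_1(\eta[F/V])\,\bar F$ is
solvable. By~\eqref{binder}, $(E\eta)\,F\,\bar F$ rewrites to this
formula, so it is solvable by Lemma~\ref{closure}(3). Hence
$|E\eta|\,b\,\bar b=1$.

\smallskip\noindent\emph{Case 3:} $E=E_1\vee E_2$. The induction
hypothesis and~\eqref{expand} give
$\sem{E_j}_s\sqsubseteq|E_j\eta|\sqsubseteq|E\eta|$ for $j=1,2$.

\smallskip\noindent\emph{Case 4:} $E=E_1\wedge E_2$. Suppose that
$\sem E_s\,\bar b=1$ and $b_i\sqsubseteq|F_i|$. By the induction
hypothesis and Lemma~\ref{closure}(2), the formula
$((E_1\eta)\,\bar F)\wedge((E_2\eta)\,\bar F)$ is solvable. Since
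$(E\eta)\,\bar F$ equals this formula or rewrites to it, it is solvable
too.

\smallskip\noindent\emph{Case 5:} $E=\exists V\,E_1$. Suppose that
$\sem{E_1}_{s[b/V]}=1$ for some basic element $b$. Lemma~\ref{cover}
gives a basic expression $B$ with $b\sqsubseteq|B|$. By the induction
hypothesis, $E_1(\eta[B/V])$ is solvable. By~\eqref{binder} and
Lemma~\ref{closure}(4), so is $E\eta$.
\end{proof}

\begin{corollary}\label{model}
$M$ is a model of $\PP$.
\end{corollary}

\begin{proof}
Let $p\leftarrow E$ be a clause of $\PP$. Since $E$ is closed,
Lemma~\ref{fundamental} and~\eqref{expand} give
$\sem E(M)\sqsubseteq|E|\sqsubseteq|p|=M(p)$.
\end{proof}

\subsection{The Completeness Theorem}

\begin{theorem}[Completeness]\label{completeness}
Let $\PP$ be a program of $\HH$, let $\GG$ be the goal $\leftarrow A$,
and let $\theta$ be a correct answer for $\PP\cup\{\GG\}$. Then
$\PP\cup\{\GG\}$ has an SLD-refutation whose computed answer $\delta$
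satisfies $\GG\theta=\GG\delta\gamma$ for some basic substitution
$\gamma$.
\end{theorem}

\begin{proof}
Let $D$ be the set of all terms. Let $s$ map each individual variable
to itself and each predicate variable to $\bot$, so that
$s(V)\sqsubseteq|V|$ for every $V$. Since $\theta$ is correct and $M$
is a model of $\PP$, Lemma~\ref{fundamental} with $\eta=\epsilon$ gives
\[
1=\sem{A\theta}_s(M)\sqsubseteq|A\theta|.
\]
Thus $A\theta$ is solvable, and Lemma~\ref{answers} applies.
\end{proof}

The mirror images in rule (C) were never used. The theorem therefore
remains true if the procedure must always work on the leftmost
conjunct.

We end with two other forms of completeness. A \emph{Herbrand}
interpretation has the closed terms as its domain, and interprets
individual constants and function symbols by themselves. Let $M_\PP$ be
the pointwise meet of all Herbrand models of $\PP$. Since $\sem E(I)$
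is monotonic in $I$, this is again a model, the \emph{minimum Herbrand
model}.

\begin{corollary}\label{other-forms}
Let $\PP$ be a program and let $\GG$ be the goal $\leftarrow A$.
\begin{enumerate}
\item If $\PP\cup\{\GG\}$ has no model, then it has an SLD-refutation.
\item Suppose that closed terms exist. If $\theta$ is a basic
      substitution such that $A\theta$ is closed and true in $M_\PP$,
      then the conclusion of Theorem~\ref{completeness} holds for
      $\theta$.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) Since $M$ is a model of $\PP$, we have $\sem A_s(M)=1$ for some
$s$. By Lemma~\ref{cover} there is a basic substitution $\theta$ with
$s(V)\sqsubseteq|V\theta|$ for all $V\in FV(A)$. By
Lemma~\ref{fundamental}, $A\theta$ is solvable, and
Lemma~\ref{answers} applies.

(2) Let $D$ be the set of closed terms. Then $M$ is a Herbrand model,
so $1=\sem{A\theta}(M_\PP)\sqsubseteq\sem{A\theta}(M)\sqsubseteq
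|A\theta|$. Apply Lemma~\ref{answers}.
\end{proof}

\begin{example}
Closedness cannot be dropped from Corollary~\ref{other-forms}(2). Let
$\PP$ consist of the clause $p\leftarrow\lambda X.(X\approx a)$, and
let $a$ be the only closed term. Then $p\,Y$ is true in $M_\PP$ in
every state, but every refutation binds $Y$ to $a$. This phenomenon is
well known in the first-order case~\cite{Dra16}.

The example also shows that the intermediate Theorem 7.36
of~\cite{CHRW11}, which is stated for open goals, needs an additional
hypothesis when the Herbrand universe is formed from the symbols of the
program. Our proof of Theorem~\ref{completeness} is not affected,
because its domain contains the variables.
\end{example}

\section{Related Work}\label{related}

\noindent{\bf Completeness for higher-order programs:} The language,
the procedure and the statement of the main theorem are due to
Charalambidis, Handjopoulos, Rondogiannis and Wadge. Compared
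with~\cite{CHRW11}, our completeness proof dispenses with algebraicity
(Appendix A there), continuity (Appendix D), the fixed-point theorem,
the semantic $\beta$-lemma (Lemma 7.14), the unfolding lemmas
(7.31--7.33) and the analysis of the least interpretation (Appendix F).
The exact definability of compact elements (Lemma 7.6) is replaced by
the upper bound of Lemma~\ref{cover}. The work of the lifting lemma
(Appendix E) is done by the four cases of Lemma~\ref{closure}, with no
induction on refutations. Writing a basic expression as an instance of
a template is a step that we take from that appendix.

The closest later proof that we know is due to Ong and
Wagner~\cite{OW19}, who establish refutational completeness for
higher-order constrained Horn clauses. They iterate an immediate
consequence operator, prove that it is quasi-continuous, and adapt the
standardization theorem of the $\lambda$-calculus. None of these steps
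is needed here. Their result covers background theories and the
standard semantics, which we do not treat. On the other hand, their
calculus does not compute bindings for predicate variables, so their
theorem does not contain Theorem~\ref{completeness}. The reduction to
first-order clauses by Pham, Ramsay and Ong~\cite{PRO18} likewise
concerns satisfiability.

Ong and Wagner dispose of atoms headed by a variable by taking that
variable to be the universal relation, a device also found in the work
of Nadathur and Miller~\cite{NM90}. Lemma~\ref{cover} is a finite
version of it. The universal relation is not in general given by a
basic expression, but compactness lets us use a piece of it that is.

\medskip
\noindent{\bf Sources of the method:} The relation $b\sqsubseteq|F|$
is a logical relation between meanings and expressions, and
Lemma~\ref{fundamental} is its fundamental lemma. This technique
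descends from Tait's computability predicates~\cite{Tai67} and
Plotkin's adequacy proof for PCF~\cite{Plo77}. Adequacy proofs usually
handle recursion by approximation. We can avoid this because a correct
answer holds in \emph{every} model, so we are free to interpret $p$ by
the largest element related to it.

Domains of terms with variables are standard in first-order logic
programming~\cite{Cla79,FLMP89}, and St\"ark~\cite{Sta90} gave a short
direct proof of first-order completeness. The invariant
$\sigma\gamma=\gamma$ is familiar from completeness proofs for
unification algorithms. Reserving in advance a variable for every
possible witness is in the spirit of Henkin's constants~\cite{Hen49}.
We have not found these ideas combined to prove completeness of answers
for $\HH$.

\section{Future Work}\label{future}

The implementation described in~\cite{CHRW11} extends templates on
demand, instead of guessing their size. Our theorem concerns the formal
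procedure and does not cover this variant. However,
Subsection~\ref{model-section} uses nothing about solvability beyond
the four properties in Lemma~\ref{closure}. It would be interesting to
find a notion of solvability with these properties for the
demand-driven procedure.

\appendix

\section{Proof of Theorem~\ref{soundness}}\label{appendix}

Fix a model of $\PP$ and omit it from the notation. For
$x\in\sem\rho$, let $K(x)=\{b\in\FF(\rho)\mid b\sqsubseteq x\}$. This
set is directed. It is a singleton if $\rho=\iota$, and otherwise it
contains $\bot$ and is closed under binary joins, by the definition of
compactness.

\begin{lemma}\label{finite-use}
Let $E$ have predicate type. If $\sem{E\{V/F\}}_s\,\bar c=1$, then
$\sem E_{s[b/V]}\,\bar c=1$ for some $b\in K(\sem F_s)$.
\end{lemma}

\begin{proof}
Write $K=K(\sem F_s)$. For a term $t$ we have
$\sem{t\{V/F\}}_s=\sem t_{s[b/V]}$ for all $b\in K$, because either
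$V:\iota$ and $b=\sem F_s$, or $V$ does not occur in $t$. We now use
induction on $E$, for all $s$ and $\bar c$. Recall that
$\sem E_{s[b/V]}$ is monotonic in $b$.

If $E=V$, let $b$ be true exactly on the tuples above $\bar c$. For
every $x$, we have $b\sqsubseteq x$ if and only if $x\,\bar c=1$. Since
joins are pointwise, $b$ is compact, and it is the required element of
$K$. For other variables, for constants and for equations, any $b\in K$
will do.

For a disjunction, apply the induction hypothesis to a true disjunct.
For a conjunction, apply it to both conjuncts and take an upper bound
in $K$. For $\lambda U.E_1$ and $\exists U\,E_1$, choose
$U\notin\{V\}\cup FV(F)$ and apply it to $E_1$ in the state $s[c/U]$.
Here $c$ is the first entry of $\bar c$ or the existential witness,
respectively, and $K$ is unchanged.

Finally, let $E=E_1\,E_2$. There is a basic element
$c\sqsubseteq\sem{E_2\{V/F\}}_s$ with
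$\sem{E_1\{V/F\}}_s\,c\,\bar c=1$. The induction hypothesis gives
$b_1\in K$ with $\sem{E_1}_{s[b_1/V]}\,c\,\bar c=1$. There is also
$b_2\in K$ with $c\sqsubseteq\sem{E_2}_{s[b_2/V]}$. If $E_2$ is a term,
this follows from the opening remark. Otherwise the induction
hypothesis gives $c\sqsubseteq\bigsqcup_{b\in K}\sem{E_2}_{s[b/V]}$,
and we use that $c$ is compact and $K$ is directed. Any upper bound of
$b_1$ and $b_2$ in $K$ is as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{soundness}]
We first show that $A\rw A'$ implies $\sem{A'}_s\sqsubseteq\sem A_s$.
By the semantics of application, a formula $E\,\bar F$ is true in $s$
if and only if $\sem E_s\,\bar b=1$ for some $b_i\in K(\sem{F_i}_s)$.
For the first three rewriting rules it therefore suffices to note that
\[
\sem E_s\sqsubseteq\sem p_s,\qquad
\sem{E\{V/F\}}_s\sqsubseteq\sem{(\lambda V.E)\,F}_s,\qquad
\sem{E_i}_s\sqsubseteq\sem{E_1\vee E_2}_s.
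\]
The first inequality holds because we are in a model, and the second is
Lemma~\ref{finite-use}. For the fourth rule, take a common upper bound
of the two tuples $\bar b$, using that each $K(\sem{F_i}_s)$ is
directed.

Next, every step $A\step\sigma A'$ satisfies
\[
\sem{A'\tau}_s\sqsubseteq\sem{A\sigma\tau}_s
\qquad\text{for all substitutions $\tau$ and states $s$.}
\]
For (R), this holds because $A\tau\rw A'\tau$. For (T) the two sides
coincide, and for (U) the right side is $1$. For (E), write
$(\exists V\,A')\tau=\exists U\,E'$. Then $A'\tau=E'\{U/V\tau\}$
by~\eqref{binder}, and Lemma~\ref{finite-use} supplies a witness for
$U$. For (C), the claim is immediate when a conjunct $\one$ is removed,
and otherwise follows by induction from the claim for the step on the
conjunct.

Now let $A=A_0\step{\sigma_1}\cdots\step{\sigma_k}A_k=\one$ be a
refutation with computed answer $\delta$. Applying the inequality to
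the $i$-th step with $\tau=\sigma_{i+1}\cdots\sigma_k$, we obtain
\[
1=\sem{A_k}_s\sqsubseteq\sem{A_{k-1}\sigma_k}_s\sqsubseteq\cdots
\sqsubseteq\sem{A\sigma_1\cdots\sigma_k}_s=\sem{A\delta}_s.
\]
Each $\sigma_i$ is basic, hence so is $\delta$. Therefore $\delta$ is a
correct answer.
\end{proof}

\end{document}
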